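\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{On the nonlinear Kwapie\'n problem:\\ a metric space that embeds into every $\ell_p$ except $\ell_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Kwapie\'n's characterization of Hilbert space fails for metric spaces, even under assumptions of uniform smoothness and uniform convexity. First, we construct a countable metric space that has a bi-Lipschitz embedding into $\ell_p$ for every $p\in[1,\infty)\setminus\{2\}$, but none into a Hilbert space. Second, we construct a countable metric space that has a bi-Lipschitz embedding into $\ell_2(\ell_p)$ for all these $p$, but no coarse, uniform or threshold embedding into a Hilbert space. This space has Markov type $2$ with constant $1$, so it disproves a conjecture of Ding, Lee and Peres. Finally, we answer their question in the opposite direction: every metric space that threshold-embeds into a Hilbert space has metric cotype $2$.
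\end{abstract}

\section{Introduction}

Inequalities for vector-valued martingales measure how close a Banach space is to a Hilbert space. By Pisier's theorem \cite{Pis}, the upper square function estimate characterizes the $2$-uniformly smooth spaces up to renorming, and the lower estimate characterizes the $2$-uniformly convex ones. Pinelis \cite{Pin} and Naor \cite{Na1} proved Azuma's inequality in the first class, and Luo \cite{Luo} showed that its version with predictable bounds characterizes that class. Luo also observed \cite[Section 4.1]{Luo} that the upper and lower estimates for $\ell_2$-sums of dyadic martingales hold together only in spaces isomorphic to a Hilbert space. Behind this observation is the following classical result.

\begin{thm}[Kwapie\'n \cite{Kw}]\label{kwapien}
Every bounded linear operator from a Banach space of type $2$ to a Banach space of cotype $2$ factors through a Hilbert space. In particular, a space of both type $2$ and cotype $2$ is isomorphic to a Hilbert space.
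\end{thm}

Thus a Banach space that embeds into a $2$-uniformly smooth space and into a $2$-uniformly convex space is Hilbertian. For embeddings into $L_p$ and $L_q$ with $p<2<q$, this goes back to Kadec and Pe{\l}czy\'nski \cite{KP}.

The main tool of \cite{Luo} is a martingale dimension reduction, adapted from work of Ding, Lee and Peres \cite{DLP} on a \emph{nonlinear} form of Theorem \ref{kwapien}. There, reversible Markov chains take the place of martingales. Following Ball \cite{Ba2}, a metric space $(M,d)$ has \emph{Markov type $2$} with constant $C$ if
\[
\E\, d(f(Z_n),f(Z_0))^2\leq C^2 n\,\E\, d(f(Z_1),f(Z_0))^2
\]
for every stationary reversible Markov chain $(Z_n)$ on a finite set, every map $f$ from that set to $M$ and every $n\in\N$. We say that $M$ \emph{threshold-embeds} into a Hilbert space $\HS$ with constant $K\geq1$ if for each $\tau>0$ there is a $1$-Lipschitz map $\varphi_\tau:M\to\HS$ such that
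\begin{equation}\label{threshold}
d(x,y)\geq\tau\quad\Longrightarrow\quad|\varphi_\tau(x)-\varphi_\tau(y)|\geq\tau/K .
\end{equation}

\begin{thm}[{\cite[Theorems 1.3 and 1.11]{DLP}}]\label{dlp}
A metric space that threshold-embeds into a Hilbert space has Markov type $2$. The converse holds for subsets of any Banach space that embeds uniformly into a Hilbert space, such as $L_p$ with $1\leq p\leq2$.
\end{thm}

Ding, Lee and Peres conjectured that the converse holds for subsets of every Banach space of cotype $2$ \cite[Conjecture 1.12]{DLP}. They also asked whether Markov type $2$ and metric cotype $2$ together imply threshold embeddability, and whether threshold embeddability implies metric cotype $2$ \cite[Questions 1.13 and 1.14]{DLP}.

They used threshold embeddings because the bi-Lipschitz statement is false. The Laakso graphs embed into $L_1$ and have Markov type $2$, with uniform constants, while their Hilbertian distortion is unbounded. Later, Naor and Young \cite{NY} constructed, for each $q>2$, a metric space that embeds into $\ell_1$ and $\ell_q$ but not into a Hilbert space. This is the closest earlier result known to us. In both examples, however, the space of cotype $2$ is an $L_1$-space, and the obstruction applies equally to every $2$-uniformly convex target (see \cite{DLP,LN,NY}). By Theorem \ref{dlp}, both examples do threshold-embed into a Hilbert space. This leaves the following questions.
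\begin{itemize}
\item Suppose that $M$ has bi-Lipschitz embeddings into a $2$-uniformly smooth space and into a $2$-uniformly convex space, for example into $L_q$ and $L_p$ with $1<p<2<q<\infty$. Does it have a bi-Lipschitz embedding into a Hilbert space?
\item For general targets of these two kinds, does it at least have a threshold embedding, or a coarse one?
\item Does a threshold embedding into a Hilbert space imply metric cotype $2$?
\end{itemize}

We answer the first question negatively, for all exponents at once.

\begin{thm}\label{mainA}
There is a countable metric space $\mathcal M$ that has a bi-Lipschitz embedding into $\ell_p$ for every $p\in[1,\infty)\setminus\{2\}$, but no bi-Lipschitz embedding into a Hilbert space.
\end{thm}

The answer to the second question is also negative.

\begin{thm}\label{mainB}
For every $\eps\in(0,1)$ there is a countable abelian group $\Gamma$ with an invariant metric $d$ that has the following properties.
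\begin{enumerate}[i)]
\item The function $d^2$ is also a metric. In particular, $\Gamma$ has Markov type $2$ with constant $1$.
\item For every $p\in[1,\infty)\setminus\{2\}$, the space $\Gamma$ has a bi-Lipschitz embedding into $\ell_2(\ell_p)$. Its distortion is at most $1+\eps$ when $|p-2|\geq\eps$.
\item For every map $\varphi$ from $\Gamma$ to a Hilbert space and all $a,r>0$,
\begin{equation}\label{collapse}
\inf_{d(x,y)\geq r}|\varphi(x)-\varphi(y)|\leq\sup_{d(x,y)\leq a}|\varphi(x)-\varphi(y)| .
\end{equation}
Hence $\Gamma$ has no coarse, uniform or threshold embedding into a Hilbert space.
\end{enumerate}
\end{thm}

Since $\ell_2(\ell_p)$ has cotype $2$ for $1\leq p<2$, this disproves the conjecture of Ding, Lee and Peres. It also shows that a different choice of metric invariants cannot repair it. Take any two properties that are inherited under bi-Lipschitz embeddings, one valid in all $2$-uniformly smooth spaces and the other in all $2$-uniformly convex spaces. Then $\Gamma$ has both. By Theorem \ref{dlp}, one cannot replace $\ell_2(\ell_p)$ by $\ell_p$ in Theorem \ref{mainB}.

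The third question has a positive answer. Metric cotype is recalled in Definition \ref{cotype}.

\begin{thm}\label{mainC}
A metric space that threshold-embeds into a Hilbert space with constant $K$ has metric cotype $2$ with constant $4K$.
\end{thm}

Our examples are built from parities of subsets of a finite grid with $N$ axes. Each axis gives a squared Euclidean pseudometric, and these live at widely separated scales. A Hilbertian embedding must pay for each of them separately, at a total cost of order $N$. The cost is of order $N^{2/p}$ in $\ell_p$ for $p>2$, and it is bounded for each $p<2$. The new ingredient is one further squared Euclidean term, of unit cost, which dominates the small values of all $N$ pseudometrics (Lemma \ref{boxes}). Once it is added, the embeddings for $p<2$ and for $p>2$ induce almost the same metric.

Several ideas come from earlier work. Choosing weights over many scales that are small in $\ell_q$ but large in $\ell_2$ follows \cite{LN,NY}, and the summation over scales for $p<2$ is in the spirit of Assouad \cite{As}. Fourier analysis on quotients of the cube by linear codes is a method of Khot and Naor \cite{KN}. The link between parity tests and $\ell_1$-embeddings of such quotients appears in \cite{GVZ}. Our use of powers to strengthen non-embeddability is related to arguments of Kalton \cite{Ka} and of Naor and Schechtman \cite{NS}.

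Section 2 contains definitions and the known results that we use. In Section 3 we give the construction and prove Theorems \ref{mainA} and \ref{mainB}. In Section 4 we deduce that the factorization in Theorem \ref{kwapien} fails for Lipschitz maps from $\ell_q$ to $\ell_p$, $1<p<2<q<\infty$, and we prove Theorem \ref{mainC}.

All Banach spaces are real. The letter $\HS$ denotes a Hilbert space, and $|\cdot|$ denotes either its norm or the cardinality of a set. We write $[t]=\{1,\dots,t\}$, and $\log$ is the natural logarithm. Norms $\|\cdot\|_2$ of functions on a finite set refer to the uniform probability measure.

\section{Preliminaries}

\subsection{Basic concepts from metric geometry}

A map $\varphi$ from $(M,d)$ to a Banach space is a \emph{bi-Lipschitz embedding} with \emph{distortion} at most $D$ if, for some $\alpha>0$,
\[
\alpha\, d(x,y)\leq\|\varphi(x)-\varphi(y)\|\leq D\alpha\, d(x,y)\qquad(x,y\in M).
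\]
For a general map $\varphi$, put
\[
\omega_\varphi(a)=\sup_{d(x,y)\leq a}\|\varphi(x)-\varphi(y)\|,\qquad
\kappa_\varphi(r)=\inf_{d(x,y)\geq r}\|\varphi(x)-\varphi(y)\| .
\]
It is a \emph{coarse embedding} if $\omega_\varphi(a)<\infty$ for all $a$ and $\kappa_\varphi(r)\to\infty$ as $r\to\infty$. It is a \emph{uniform embedding} if $\omega_\varphi(a)\to0$ as $a\to0$ and $\kappa_\varphi(r)>0$ for all $r>0$. A map $\varphi_\tau$ as in \eqref{threshold} satisfies $\omega_{\varphi_\tau}(a)\leq a$ and $\kappa_{\varphi_\tau}(\tau)\geq\tau/K$. So \eqref{collapse} rules out all three kinds of embedding.

If $d^2$ satisfies the triangle inequality, then every sequence $z_0,\dots,z_n$ in $M$ satisfies
\begin{equation}\label{pathwise}
d(z_0,z_n)^2\leq\sum_{j=1}^n d(z_{j-1},z_j)^2 .
\end{equation}
Taking expectations along a stationary chain shows that $M$ has Markov type $2$ with constant $1$.

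\begin{defn}[Mendel and Naor \cite{MN}]\label{cotype}
A metric space $(M,d)$ has \emph{metric cotype $2$} with constant $C$ if for every $n\in\N$ there is an even $m\in\N$ such that every $f:\Z_m^n\to M$ satisfies
\begin{equation}\label{cotypeineq}
\sum_{j=1}^n\E\, d\big(f(x+\tfrac m2e_j),f(x)\big)^2\leq C^2m^2\,\E\, d\big(f(x+\zeta),f(x)\big)^2 .
\end{equation}
Here $e_1,\dots,e_n$ is the standard basis, and $x\in\Z_m^n$ and $\zeta\in\{-1,0,1\}^n$ are independent and uniform.
\end{defn}

A Banach space has metric cotype $2$ if and only if it has cotype $2$ \cite{MN}.

\subsection{Some facts from Banach space theory}

A Banach space is \emph{$2$-uniformly smooth} if, for some $C>0$ and all $x,y$,
\begin{equation}\label{smooth}
\|x+y\|^2+\|x-y\|^2\leq2\|x\|^2+2C\|y\|^2 .
\end{equation}
It is \emph{$2$-uniformly convex} if the reverse inequality holds for some $C>0$. With $C=p-1$, the space $\ell_p$ satisfies \eqref{smooth} for $2\leq p<\infty$ and its reverse for $1<p\leq2$ \cite{BCL}. Summing over coordinates gives the same inequalities in $\ell_2(\ell_p)$. For $1\leq p\leq2$ the spaces $\ell_p$ and $\ell_2(\ell_p)$ have cotype $2$.

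\begin{lem}\label{finite}
For $1\leq p<\infty$, every finite subset of $\ell_p(\ell_2)$ embeds isometrically into $\ell_p$.
\end{lem}
\begin{proof}
Independent Gaussian variables span an isometric copy of $\ell_2$ in $L_p$. Hence $\ell_p(\ell_2)$ is isometric to a subspace of $\ell_p(L_p)=L_p$. Every finite subset of $L_p$ embeds isometrically into $\ell_p$ \cite{Ba1}.
\end{proof}

The following extension theorem is needed only in Section \ref{secfactor}.

\begin{thm}[{\cite{Ba2}, \cite[Theorem 1.3]{NPSS}}]\label{extension}
Every Lipschitz map from a subset of a $2$-uniformly smooth Banach space into a $2$-uniformly convex Banach space has a Lipschitz extension to the whole space.
\end{thm}

\section{Non-Hilbertian subsets of smooth and convex spaces}

Fix an even integer $N\geq2$ and put
\[
c=\frac{\log N}{N}\in(0,\tfrac12),\qquad t_k=N^k\quad(1\leq k\leq N),\qquad T=[t_1]\times\dots\times[t_N].
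\]
Let $G$ be the group of subsets of $T$, with symmetric difference written as $+$ and the empty set as $0$. For $A,x\in G$, let $\langle A,x\rangle\in\{0,1\}$ be the parity of $|A\cap x|$. Then
\begin{equation}\label{parity}
\langle A,x+y\rangle=|\langle A,x\rangle-\langle A,y\rangle|^p\qquad\text{for every }p>0 .
\end{equation}

We use three kinds of subsets of $T$. A \emph{line of direction $k$} is obtained by fixing all coordinates except the $k$-th. A \emph{slice} is a set $S_{k,a}=\{z\in T:z_k=a\}$. A \emph{box} is a product of $N$ two-element sets.

Choose a uniformly random perfect matching of each $[t_k]$, independently for different $k$. The products of matched pairs form a random partition $\mathcal P$ of $T$ into boxes. For $x\in G$ define
\[
b(x)=\E\sum_{B\in\mathcal P}\langle B,x\rangle,\qquad
s_k(x)=\sum_{a=1}^{t_k}\langle S_{k,a},x\rangle,\qquad
s^*(x)=\max_{k\leq N}s_k(x).
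\]
By \eqref{parity}, these functions are subadditive. Therefore
\begin{equation}\label{metric}
d_N(x,y)^2=b(x+y)+c\,s^*(x+y)
\end{equation}
is an invariant pseudometric on $G$, and so is $d_N$. The set $G_0=\{x:d_N(x,0)=0\}$ is a subgroup. Our basic space is the finite group $M_N=G/G_0$ with the metric $d_N$. We use the same symbol for an element of $G$ and its class in $M_N$.

\begin{lem}\label{boxes}
The following statements hold.
\begin{enumerate}[i)]
\item If $x$ is a singleton, then $d_N(x,0)^2=1+c$.
\item If $\lambda$ and $\lambda'$ are lines of direction $k$, then $\lambda+\lambda'\in G_0$ and $d_N(\lambda,0)^2=c\,t_k$.
\item For all $x\in G$ and $k\leq N$, we have $\min\{s_k(x),\,t_k-s_k(x)\}\leq2b(x)$.
\end{enumerate}
\end{lem}
\begin{proof}
A point of $T$ lies in exactly one box of $\mathcal P$ and, for each $k$, in exactly one slice $S_{k,a}$. This gives i).

A line $\lambda$ of direction $k$ meets each box in $0$ or $2$ points. It meets each slice $S_{l,a}$ with $l\neq k$ in $0$ or $t_k$ points, and $t_k$ is even. It meets each slice $S_{k,a}$ in one point. So $b(\lambda)=0$ and $s^*(\lambda)=t_k$. Moreover, all these parities are the same for $\lambda$ and $\lambda'$. This gives ii).

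For iii), call a pair $\{a,a'\}\subseteq[t_k]$ \emph{mixed} if $\langle S_{k,a},x\rangle\neq\langle S_{k,a'},x\rangle$. Suppose that a mixed pair belongs to the $k$-th matching. Then $S_{k,a}\cup S_{k,a'}$ is a union of boxes of $\mathcal P$ and meets $x$ in an odd number of points. So it contains a box $B\in\mathcal P$ with $\langle B,x\rangle=1$. Different matched pairs give different boxes. There are $s_k(x)(t_k-s_k(x))$ mixed pairs, and each is matched with probability $1/(t_k-1)$. Hence
\[
b(x)\geq\frac{s_k(x)(t_k-s_k(x))}{t_k-1}\geq\frac12\min\{s_k(x),\,t_k-s_k(x)\}.\qedhere
\]
\end{proof}

By iii), each $s_k(x)$ equals $0$ or $t_k$ up to an error of $2b(x)$. Since the $t_k$ are widely separated, the maximum in \eqref{metric} can then be imitated by a sum, on either side of $p=2$.

\begin{prop}\label{embedding}
For each $p\in[1,\infty)\setminus\{2\}$ there is an injective map $\Phi_{p,N}:M_N\to\ell_p\oplus_2\ell_p$ with $\Phi_{p,N}(0)=0$ such that, for every $\eps\in(0,1)$,
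\[
\lim_{N\to\infty}\ \sup_{|p-2|\geq\eps}\ \max_{x\neq y}
\left|\frac{\|\Phi_{p,N}(x)-\Phi_{p,N}(y)\|^2}{d_N(x,y)^2}-1\right|=0 .
\]
\end{prop}
\begin{proof}
Put $\theta=p/2$ and
\[
R_p(x)=\Big(\sum_{k=1}^Ns_k(x)^{\theta}\Big)^{1/\theta}\quad(p>2),\qquad
R_p(x)=\Big(\sum_{k=1}^Nt_k^{\theta-1}s_k(x)\Big)^{1/\theta}\quad(p<2).
\]
For $p>2$, send $x$ to the element of $\ell_p(\ell_2)$ whose $k$-th block is $(\langle S_{k,a},x\rangle)_{a\leq t_k}$. For $p<2$, send it to $(t_k^{1/2-1/p}\langle S_{k,a},x\rangle)_{k,a}\in\ell_p$. By \eqref{parity}, in both cases the squared distance between the images of $x$ and $y$ is $R_p(x+y)$. Likewise, the map
\[
x\mapsto\big(\Pb\{B\in\mathcal P\}^{1/2}\langle B,x\rangle\big)_{B}\in\ell_2,
\]
with coordinates indexed by boxes, has squared distances $b(x+y)$. Lemma \ref{finite} and a translation give a map $\Phi_{p,N}:G\to\ell_p\oplus_2\ell_p$ that vanishes at $0$ and satisfies
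\[
\|\Phi_{p,N}(x)-\Phi_{p,N}(y)\|^2=b(x+y)+cR_p(x+y).
\]
The right side vanishes exactly when $x+y\in G_0$. So $\Phi_{p,N}$ induces an injective map on $M_N$.

Fix $x\notin G_0$, omit it from the notation, and put $D=b+cs^*>0$. We must show that $c|R_p-s^*|/D\to0$, uniformly in $x$ and in $|p-2|\geq\eps$. Let $w_k=t_k$ if $s_k>t_k/2$ and $w_k=0$ otherwise, and let $w^*=\max_kw_k$. By Lemma \ref{boxes} iii),
\begin{equation}\label{rounding}
|s_k-w_k|\leq\min\{2b,t_k\}.
\end{equation}
In particular $c|s^*-w^*|\leq2cD$, so it suffices to prove that $c|R_p-w^*|/D\to0$ uniformly. Note that $b\leq D$ and $cw^*\leq cs^*+2cb\leq D$.

\medskip
{\bf Case I: $p\geq2+\eps$.} By \eqref{rounding} and the triangle inequality in $\ell_\theta$, we have $\big|R_p-\|w\|_\theta\big|\leq2N^{2/p}b$. The nonzero $w_k$ are distinct powers of $N$, so
\[
w^*\leq\|w\|_\theta\leq\sum_kw_k\leq\Big(1+\frac1{N-1}\Big)w^* .
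\]
Consequently
\[
\frac{c|R_p-w^*|}{D}\leq2N^{2/p-1}\log N+\frac1{N-1},
\]
which tends to zero uniformly for $p\geq2+\eps$.

\medskip
{\bf Case II: $1\leq p\leq2-\eps$.} Now $\frac12\leq\theta\leq1-\frac\eps2$. Take $N$ so large that $N^{-\eps/2}\leq\frac12$. Then $N^{-\theta}$ and $N^{\theta-1}$ are both at most $\frac12$. Since $t_k^{\theta-1}w_k=w_k^\theta$, inequality \eqref{rounding} and two geometric series give
\[
\Big|R_p^\theta-\sum_kw_k^\theta\Big|
\leq\sum_{t_k\leq2b}t_k^\theta+2b\sum_{t_k>2b}t_k^{\theta-1}\leq4(2b)^\theta .
\]
Also $0\leq\sum_kw_k^\theta-(w^*)^\theta\leq2N^{-1/2}(w^*)^\theta$. Multiplying by $(c/D)^\theta$, we obtain
\[
\Big|\Big(\frac{cR_p}D\Big)^\theta-\Big(\frac{cw^*}D\Big)^\theta\Big|\leq4\sqrt{2c}+2N^{-1/2}=:\delta_N .
\]
For large $N$ we have $\delta_N\leq1$, so both terms on the left lie in $[0,2]$. On this interval $t\mapsto t^{1/\theta}$ is $4$-Lipschitz. Hence $c|R_p-w^*|/D\leq4\delta_N\to0$.
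\end{proof}

We turn to the obstruction. For each $k$ fix a line $\lambda_k$ of direction $k$, and define two random elements of $G$.
\begin{itemize}
\item The element $u$ is a uniformly chosen singleton with probability $\frac12$, and is $0$ otherwise.
\item The element $v$ equals $\lambda_k$ with probability $1/(4t_k)$ for $k=1,\dots,N$, and is $0$ otherwise.
\end{itemize}
By Lemma \ref{boxes},
\begin{equation}\label{sizes}
d_N(u,0)^2\leq2,\qquad\E\,d_N(u,0)^2\leq1,\qquad\E\,d_N(v,0)^2=\frac{cN}4=\frac{\log N}4 .
\end{equation}
So $v$ is much longer than $u$ in mean square. The next lemma shows that no map into a Hilbert space reflects this, even on powers of $M_N$.

\begin{lem}\label{poincare}
Let $n\in\N$, and let $\mathbf u$ and $\mathbf v$ consist of $n$ independent copies of $u$ and $v$, respectively. Let $\mathbf x$ be uniform in $M_N^n$ and independent of them. Then every $F:M_N^n\to\HS$ satisfies
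\[
\E|F(\mathbf x+\mathbf v)-F(\mathbf x)|^2\leq\E|F(\mathbf x+\mathbf u)-F(\mathbf x)|^2 .
\]
\end{lem}
\begin{proof}
Regard $F$ as a function on $G^n$ and take its Walsh expansion
\[
F(\mathbf x)=\sum_{A_1,\dots,A_n\in G}\widehat F(A_1,\dots,A_n)\prod_{i=1}^n\chi_{A_i}(x_i),\qquad\chi_A(x)=(-1)^{\langle A,x\rangle}.
\]
Call $A$ \emph{admissible} if $\langle A,\lambda\rangle=\langle A,\lambda'\rangle$ whenever $\lambda$ and $\lambda'$ are lines of the same direction. By Lemma \ref{boxes} ii), $F$ is unchanged when such a sum $\lambda+\lambda'$ is added to one coordinate. Hence $\widehat F(A_1,\dots,A_n)=0$ unless every $A_i$ is admissible.

Let $A$ be admissible and put $I=\{k:\langle A,\lambda_k\rangle=1\}$. If $k\in I$, then $A$ meets each of the $|T|/t_k$ disjoint lines of direction $k$, so $|A|/|T|\geq1/t_k$. Applying this to the least element of $I$, if there is one, gives $\sum_{k\in I}1/t_k\leq2|A|/|T|$. Therefore
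\begin{equation}\label{symbols}
\E\chi_A(v)=1-\frac12\sum_{k\in I}\frac1{t_k}\geq1-\frac{|A|}{|T|}=\E\chi_A(u)\geq0 .
\end{equation}
By Parseval's identity,
\[
\E|F(\mathbf x+\mathbf u)-F(\mathbf x)|^2=2\sum_{A_1,\dots,A_n}\Big(1-\prod_{i=1}^n\E\chi_{A_i}(u)\Big)|\widehat F(A_1,\dots,A_n)|^2,
\]
and the same formula holds for $\mathbf v$. Inequality \eqref{symbols} compares the two sums term by term.
\end{proof}

Taking $n=1$ and using \eqref{sizes}, we get the following bound.

\begin{cor}\label{distortion}
Every embedding of $M_N$ into a Hilbert space has distortion at least $\frac12\sqrt{\log N}$.
\end{cor}

\begin{proof}[Proof of Theorem \ref{mainB}]
{\bf Step I: the space.} By Proposition \ref{embedding}, there is $N_0$ such that
\begin{equation}\label{ratio}
(1+\eps)^{-1}\leq\frac{\|\Phi_{p,N}(x)-\Phi_{p,N}(y)\|^2}{d_N(x,y)^2}\leq1+\eps\qquad(x\neq y)
\end{equation}
whenever $N\geq N_0$ and $|p-2|\geq\eps$. Let $\Gamma$ be the group of finitely supported families $x=(x_{N,j,i})$, where $N\geq N_0$ is even, $j,i\in\N$ and $x_{N,j,i}\in M_N$. Put
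\[
d(x,y)^2=\sum_{N,j,i}\frac1j\,d_N(x_{N,j,i},y_{N,j,i})^2 .
\]
This group is countable. Each $d_N^2$ is an invariant metric, so $d^2$ and $d$ are invariant metrics. With \eqref{pathwise}, this proves i).

\medskip
{\bf Step II: the embeddings.} Define
\[
\Psi_p(x)=\big(j^{-1/2}\Phi_{p,N}(x_{N,j,i})\big)_{N,j,i}\in\ell_2(\ell_p\oplus_2\ell_p)=\ell_2(\ell_p).
\]
If $|p-2|\geq\eps$, then \eqref{ratio} shows that $\Psi_p$ has distortion at most $1+\eps$. For any other $p\neq2$, Proposition \ref{embedding} shows that \eqref{ratio} holds for all but finitely many $N$. For each remaining $N$, the map $\Phi_{p,N}$ is injective on a finite set. So the ratios in \eqref{ratio} lie between two positive constants independent of $N$, and $\Psi_p$ is bi-Lipschitz. This proves ii).

\medskip
{\bf Step III: maps into $\HS$.} Let $\varphi:\Gamma\to\HS$ and $a,r>0$. Fix an even $N\geq N_0$ with $a^2\log N>8r^2$. For large $j$ put $n=\lfloor ja^2/2\rfloor$, and identify $M_N^n$ with the subgroup of $\Gamma$ supported on the indices $(N,j,1),\dots,(N,j,n)$. In the notation of Lemma \ref{poincare}, the first bound in \eqref{sizes} gives
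\[
d(\mathbf x+\mathbf u,\mathbf x)^2\leq2n/j\leq a^2 .
\]
The lemma therefore yields
\[
\kappa_\varphi(r)^2\;\Pb\{d(\mathbf v,0)\geq r\}\leq\omega_\varphi(a)^2 .
\]
By \eqref{sizes} and the law of large numbers, as $j\to\infty$,
\[
d(\mathbf v,0)^2=\frac1j\sum_{i=1}^nd_N(v_i,0)^2\longrightarrow\frac{a^2\log N}8>r^2
\]
in probability. Hence $\kappa_\varphi(r)\leq\omega_\varphi(a)$, which is \eqref{collapse}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainA}]
Let $\mathcal M\subseteq\Gamma$ consist of the families with at most one nonzero coordinate. For $x,y\in\mathcal M$, the vector $\Psi_p(x)-\Psi_p(y)\in\ell_2(\ell_p)$ has at most four nonzero $\ell_p$-blocks. On $\R^4$ the $\ell_2$-norm and the $\ell_p$-norm differ by a factor of at most $2$. So $\Psi_p$ is also bi-Lipschitz as a map from $\mathcal M$ into $\ell_p(\ell_p)=\ell_p$, for every $p\in[1,\infty)\setminus\{2\}$.

On the other hand, $\mathcal M$ contains isometric copies of $M_N$ for arbitrarily large $N$. By Corollary \ref{distortion}, it has no bi-Lipschitz embedding into a Hilbert space.
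\end{proof}

\begin{cor}
For $1\leq p<2$, the space $\ell_2(\ell_p)$ has a subset with Markov type $2$ and metric cotype $2$ that does not threshold-embed into a Hilbert space. Thus Conjecture 1.12 of \cite{DLP} is false, and Question 1.13 of \cite{DLP} has a negative answer.
\end{cor}
\begin{proof}
Take $\Psi_p(\Gamma)$. Markov type and threshold embeddability are bi-Lipschitz invariants, and metric cotype $2$ is inherited from $\ell_2(\ell_p)$.
\end{proof}

\begin{rem}
Replacing Markov type by an Azuma-type inequality does not save the conjecture. By \eqref{pathwise}, \emph{every} $\Gamma$-valued process with $d(Z_{j-1},Z_j)\leq a_j$, $a_j>0$, satisfies the classical bound
\[
\Pb\Big\{\max_{j\leq n}d(Z_0,Z_j)\geq r\Big\}\leq2\exp\Big\{-\frac{r^2}{2(a_1^2+\dots+a_n^2)}\Big\}.
\]
Indeed, the left side vanishes when $r^2>\sum_ja_j^2$, and otherwise the right side exceeds $1$. Our construction does not decide the special case of the Schatten classes $S_p$, $1\leq p<2$, which is also raised in \cite{DLP}.
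\end{rem}

\section{Some further results on factorization and metric cotype}

\subsection{Lipschitz maps that do not factor through Hilbert space}\label{secfactor}

We say that $f:Y\to X$ \emph{factors through a subset of $\HS$} by maps of a given class if $f=g\circ h$, where $h:Y\to\HS$ and $g:h(Y)\to X$ belong to that class. Naor and Young \cite{NY} found Lipschitz maps from $\ell_q$ to $\ell_1$, $q>2$, with no such Lipschitz factorization. We obtain the same conclusion for uniformly convex targets.

\begin{cor}
Let $1<p<2<q<\infty$.
\begin{enumerate}[i)]
\item There is a Lipschitz map $\ell_q\to\ell_p$ that does not factor through a subset of a Hilbert space by Lipschitz maps.
\item There is a Lipschitz map $\ell_2(\ell_q)\to\ell_2(\ell_p)$ that does not factor through a subset of a Hilbert space by uniformly continuous maps.
\end{enumerate}
\end{cor}
\begin{proof}
By Theorem \ref{extension}, the map $\Psi_p\circ\Psi_q^{-1}$ on $\Psi_q(\mathcal M)\subseteq\ell_q$ has a Lipschitz extension $f:\ell_q\to\ell_p$. Suppose that $f=g\circ h$ with $g$ and $h$ Lipschitz. Then $h\circ\Psi_q:\mathcal M\to\HS$ is Lipschitz, and on its image it has the Lipschitz inverse $\Psi_p^{-1}\circ g$. This contradicts Theorem \ref{mainA}.

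For ii), repeat the argument with $\Gamma$ in place of $\mathcal M$. A uniformly continuous factorization would give a uniform embedding of $\Gamma$ into $\HS$, contrary to Theorem \ref{mainB}.
\end{proof}

\subsection{Threshold embeddings imply metric cotype $2$}

A map $\varphi_\tau$ may shrink long distances, but it roughly preserves the length of a path measured at resolution $\tau$. For this reason one small value of $\tau$ suffices in the following proof.

\begin{proof}[Proof of Theorem \ref{mainC}]
Fix $n$. Put $\tau=1/(4\sqrt n)$ and choose an integer $k\geq16\sqrt n\,3^{n/2}$. Then choose an even integer $h$ so large that, for $m=hk$,
\begin{equation}\label{choice}
\rho:=\frac{3^n+32K^2}{m\tau^2}\quad\text{satisfies}\quad n(3k)^n\rho\leq\frac1{64}.
\end{equation}
Let $f:\Z_m^n\to M$. For $y\in\Z^n$ write $\Delta_y(x)=d(f(x+y),f(x))$, and put $D_j=\Delta_{me_j/2}$.

If the right side of \eqref{cotypeineq} vanishes, then $f$ is constant. Otherwise we rescale $d$, which does not affect $K$, so that $\E\Delta_\zeta(x)^2=m^{-2}$. We must then prove that $\sum_j\|D_j\|_2^2\leq16K^2$. Each value of $\zeta$ has probability $3^{-n}$, and each $y\in\Z^n$ is a sum of $\|y\|_\infty$ such values. Hence
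\begin{equation}\label{crude}
\|\Delta_y\|_2\leq3^{n/2}\|y\|_\infty/m .
\end{equation}

{\bf Step I: smoothing.} Let $F=\varphi_\tau\circ f$, with $\varphi_\tau$ as in \eqref{threshold}. Expand $F$ in characters of $\Z_m^n$, with coefficients in the complexification of $\HS$. For a frequency $\xi\in\Z_m^n$ put
\[
\sigma_j(\xi)=1-\cos(2\pi\xi_j/m)\in[0,2],\qquad\sigma(\xi)=\sum_{j=1}^n\sigma_j(\xi).
\]
We have $|1-\frac23t|\leq e^{-t/2}$ for $t\in[0,2]$, and $1-e^{-t/2}\geq\frac13\min\{t,1\}$ for $t\geq0$. So Parseval's identity gives
\[
\frac1{m^2}\geq\E|F(x+\zeta)-F(x)|^2
=2\sum_\xi\Big(1-\prod_{j=1}^n\big(1-\tfrac23\sigma_j(\xi)\big)\Big)|\widehat F(\xi)|^2
\geq\frac23\sum_\xi\min\{\sigma(\xi),1\}|\widehat F(\xi)|^2 .
\]
Write $F=F_1+F_2$, where $F_1$ carries the frequencies with $\sigma(\xi)\leq1$. With $\partial_jF_1=F_1(\cdot+e_j)-F_1$, we obtain
\begin{equation}\label{split}
\sum_{j=1}^n\|\partial_jF_1\|_2^2=2\sum_{\sigma(\xi)\leq1}\sigma(\xi)|\widehat F(\xi)|^2\leq\frac3{m^2},\qquad\|F_2\|_2^2\leq\frac2{m^2}.
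\end{equation}
Let $E_j$ be the set of $x$ for which the cycle $x+\Z e_j$ contains a point $z$ with $\Delta_{e_j}(z)>\tau$ or $|F_2(z)|>\tau/(4K)$. By \eqref{crude}, \eqref{split}, Chebyshev's inequality and a union bound over the $m$ points of a cycle, $\Pb(E_j)\leq\rho$.

\medskip
{\bf Step II: points outside $E_j$.} Fix $x\notin E_j$ and put $z_t=x+te_j$. Starting from $r_0=0$, let $r_{i+1}$ be the first $t\in(r_i,m/2]$ with $d(f(z_t),f(z_{r_i}))\geq\tau$, for as long as there is one. Suppose that this produces $r_1,\dots,r_l$.

Single steps along the cycle have length at most $\tau$. So each of the $l$ jumps has length at most $2\tau$, and $D_j(x)\leq(2l+1)\tau$. Across each jump, $F$ moves by at least $\tau/K$, and therefore $F_1$ moves by at least $\tau/(2K)$. It follows that
\[
D_j(x)\leq\tau+4K\sum_{t=0}^{m/2-1}|\partial_jF_1(x+te_j)| .
\]
Thus $\|D_j\mathbf 1_{E_j^c}\|_2\leq\tau+2Km\|\partial_jF_1\|_2$, and \eqref{split} gives
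\begin{equation}\label{good}
\Big(\sum_{j=1}^n\|D_j\mathbf 1_{E_j^c}\|_2^2\Big)^{1/2}\leq\frac14+2\sqrt3\,K .
\end{equation}

{\bf Step III: points in $E_j$.} For all $x$ and $y$, the triangle inequality gives
\[
D_j(x)\leq D_j(x+y)+\Delta_y(x)+\Delta_y(x+\tfrac m2e_j).
\]
Average over $y\in\{0,\dots,h-1\}^n$, a set of measure $k^{-n}$ in $\Z_m^n$. By the Cauchy--Schwarz inequality and \eqref{crude}, the average of the first term on the right is at most $k^{n/2}\|D_j\|_2\leq(3k)^{n/2}$ for every $x$. By \eqref{crude}, each of the other two averages has $L_2$-norm at most $3^{n/2}/k$. Using \eqref{choice} and the choice of $k$, we get
\begin{equation}\label{bad}
\Big(\sum_{j=1}^n\|D_j\mathbf 1_{E_j}\|_2^2\Big)^{1/2}\leq\sqrt n\Big((3k)^{n/2}\rho^{1/2}+\frac{2\cdot3^{n/2}}k\Big)\leq\frac14 .
\end{equation}
Since $K\geq1$, inequalities \eqref{good} and \eqref{bad} give $\big(\sum_j\|D_j\|_2^2\big)^{1/2}\leq\frac12+2\sqrt3\,K\leq4K$.
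\end{proof}

Doubling metric spaces and shortest-path metrics of weighted planar graphs threshold-embed into a Hilbert space \cite[Section 3.3]{DLP}. As anticipated in \cite{DLP}, Theorem \ref{mainC} therefore answers a question from \cite[Section 4]{Na2}.

\begin{cor}
Every doubling metric space and every weighted planar graph metric has metric cotype $2$.
\end{cor}

\begin{rem}
Definition \ref{cotype} allows any dependence of $m$ on $n$, and the proof uses this freedom. It does not give the sharp form of metric cotype $2$, in which $m=O(\sqrt n)$.
\end{rem}

\end{document}
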